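# Balanced Importance Sampling: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the estimation of an expected value from samples of adaptively chosen distributions. The main theorem of Wawrzyński and Pacut (IPMU 2006) bounds the mean-squared error of their *balanced importance sampling* estimators. That theorem is false as stated, so it has no proof at full strength. It fails by an arbitrarily large factor with two samples, normal densities, and the recommended weights.

We prove a corrected bound by computing one conditional expectation. It holds under arbitrary adaptation, and it gives exactly the published bound whenever the total weight is known in advance. We also prove, with no added hypothesis, the published claim that the optimized estimator is mean-square consistent.

**Keywords:** Importance Sampling, Adaptive Sampling, Martingales, Reinforcement Learning.

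## 1 Introduction

A reinforcement learning agent that stores its experience can evaluate a new policy by reweighting the outcomes of earlier ones. Samples from policies far from the new one have large variance, so Wawrzyński and Pacut [9] give them small weights. Their main theorem, Proposition 1 of [9], bounds the mean-squared error of the resulting weighted average. It allows each policy to depend on all earlier outcomes.

Related estimators have been studied for fixed policies [1]. For adaptive policies with non-random weights, the error follows from orthogonality of martingale differences [3, 7]. Random weights are more delicate. Hadad et al. [4] observe that normalized weights are not functions of the past, and use an expression like that of [9] only as a proxy for the variance. Shin, Ramdas and Rinaldo [8, Example 3] show that adaptive stopping can make the normalized risk of a sample mean arbitrarily large. These are the closest precedents we know for our counterexample.

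We show that the theorem of [9] must be corrected, and we give a short proof of the correction. The proof divides a squared martingale by a nondecreasing sequence. This device is classical and goes back to Hájek and Rényi [5] and Chow [2]. Our contribution consists of the counterexamples and of using the device to recover the conclusions of [9].

Sec. 2 sets up the model and Sec. 3 treats a single sample. Sec. 4 states the corrected bound and its consequences. Sec. 5 refutes the original bound and shows that the new one is tight. Sec. 6 concludes, and the proofs follow the references.

## 2 Problem formulation

Let $\varphi(\cdot\,;\theta)$, $\theta\in\Theta$, be densities on a space $\mathcal A$, and let $d:\mathcal A\to\mathbb R^{n}$ be a bounded measurable *payment* function. For a fixed target $\theta$, the quantity to be estimated is

$$D(\theta)=\int d(\alpha)\varphi(\alpha;\theta)\,\mathrm d\alpha .$$

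The data are *actions* $a_1,a_2,\dots$. Let $\mathcal F_0$ describe any randomization made before sampling, and let $\mathcal F_i$ be generated by $\mathcal F_0$ and $a_1,\dots,a_i$. The parameter $\theta_i$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the action $a_i$ has density $\varphi(\cdot\,;\theta_i)$. The model of [9] is the case of trivial $\mathcal F_0$.

As is implicit in [9], we assume that $\varphi(\cdot\,;\theta_i)$ is positive wherever $\varphi(\cdot\,;\theta)$ is. We write $\mathcal E$ for expectation and $\|\cdot\|$ for the Euclidean norm.

## 3 Basic Importance Sampling Estimators

The density ratio and its conditional second moment are

$$w_i=\frac{\varphi(a_i;\theta)}{\varphi(a_i;\theta_i)},\qquad \kappa_i=\kappa(\theta,\theta_i)=\int\frac{\varphi(\alpha;\theta)^2}{\varphi(\alpha;\theta_i)}\,\mathrm d\alpha\ \ge 1 .$$

We take $\kappa_i$ to be almost surely finite, since otherwise the bounds below are vacuous. Fix a *baseline* $c\in\mathbb R^n$ and put $B=\|c\|+\sup_a\|d(a)\|$. The one-sample estimator $c+(d(a_i)-c)w_i$ has error

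$$X_i=(d(a_i)-c)w_i-(D(\theta)-c).$$

Given $\mathcal F_{i-1}$, the vector $(d(a_i)-c)w_i$ has mean $\int(d(\alpha)-c)\varphi(\alpha;\theta)\,\mathrm d\alpha=D(\theta)-c$ and second moment at most $B^2\kappa_i$. Centering does not increase a second moment, so

$$\mathcal E(X_i\mid\mathcal F_{i-1})=0,\qquad \mathcal E(\|X_i\|^2\mid\mathcal F_{i-1})\le B^2\kappa_i. \tag{1}$$

## 4 Balanced Estimators

Given a *balance function* $q:\Theta\times\Theta\to(0,1]$, write

$$q_i=q(\theta,\theta_i),\qquad Q_t=\sum_{i=1}^t q_i,\qquad S_t=\sum_{i=1}^t q_iX_i .$$

The balanced estimator of [9] is

$$\widehat D_t^q(\theta)=c+\frac1{Q_t}\sum_{i=1}^t q_i(d(a_i)-c)w_i=D(\theta)+\frac{S_t}{Q_t}.$$

The main theorem of [9] asserts that

$$\mathcal E\|\widehat D_t^q(\theta)-D(\theta)\|^2\le R_t,\qquad\text{where}\quad R_t=B^2\,\mathcal E\sum_{i=1}^t\frac{\kappa_iq_i^2}{Q_t^2}. \tag{2}$$

The error in its proof is in Step 3. There the conditional mean and variance of $X_{t-1}$ are used as if the factor $Q_t^{-2}$ were fixed given $\mathcal F_{t-2}$. In fact $Q_t$ depends on $a_{t-1}$ through $\theta_t$. The remedy is to divide the $i$-th term by a quantity known before $a_i$ is drawn.

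**Proposition 1** *Let $0<L_1\le\dots\le L_t<\infty$, where each $L_i$ is $\mathcal F_{i-1}$-measurable. Then*

$$\mathcal E\frac{\|S_t\|^2}{L_t^2}\le B^2\,\mathcal E\sum_{i=1}^t\frac{\kappa_iq_i^2}{L_i^2}. \tag{3}$$

*For $L_t=Q_t$, the left side is the mean-squared error of $\widehat D_t^q(\theta)$. In particular, if $Q_t$ is $\mathcal F_0$-measurable, the choice $L_1=\dots=L_t=Q_t$ gives (2).*

The proof is in the Appendix.

Thus (2) holds, with its original constant, in each of the concrete settings of [9]:

- non-random parameters, as in its Sec. 5;
- parameters drawn without reference to the actions, as in its Sec. 6 (include them in $\mathcal F_0$);
- the standard estimator $q\equiv1$, under any adaptation.

### Consistency

Two convergence criteria are deduced from (2) in [9]. The first assumes that $\kappa_iq_i^2\le M$ for a constant $M$ and that $Q_t$ grows faster than $\sqrt t$. Here (3) with $L_i\equiv1$ gives $\mathcal E\|S_t\|^2\le B^2Mt$. If $Q_t\ge r_t$ for non-random $r_t$ with $r_t/\sqrt t\to\infty$, the mean-squared error is therefore at most $B^2Mt/r_t^2\to0$.

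If we only know that $Q_t/\sqrt t\to\infty$ almost surely, the same estimate gives $S_t/Q_t\to0$ in probability. Mean-square convergence can then fail, as Sec. 5 shows.

The second criterion concerns the *optimized* estimator $\widehat D_t^\kappa$, which has $q_i=1/\kappa_i$ and hence $R_t=B^2\mathcal E(1/Q_t)$. This criterion is true exactly as claimed. Moreover, $\sqrt{R_t}$ still controls the error in probability.

**Proposition 2** *Let $q_i=1/\kappa_i$ and, as in [9], let $\theta_1$ be non-random. Under any adaptation:*

*(a) for every $\varepsilon>0$, $\;P\big(\|\widehat D_t^\kappa(\theta)-D(\theta)\|>\varepsilon\big)\le4\sqrt{R_t}/\varepsilon$;*

*(b) if $\sum_i1/\kappa_i=\infty$ almost surely, then $\mathcal E\|\widehat D_t^\kappa(\theta)-D(\theta)\|^2\to0$.*

The proof is in the Appendix.

## 5 An Example

We take the setting of [9, Sec. 5] and add one adaptive decision. Let $\varphi(\cdot\,;\theta)$ be the $N(\theta,1)$ density, let $d$ be the indicator of $(0,\infty)$, and let $c=0$. Then $B=1$ and $D(\theta)=\Phi(\theta)$, where $\Phi$ is the standard normal distribution function. Completing the square gives

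$$\frac{\varphi(\alpha;\theta)^2}{\varphi(\alpha;\theta')}=e^{(\theta-\theta')^2}\varphi(\alpha;2\theta-\theta'),\qquad \kappa(\theta,\theta')=e^{(\theta-\theta')^2}. \tag{4}$$

Let the target be $\theta=m>0$ and put $K=e^{m^2}$. Start from $\theta_1=0$, and for all $i\ge2$ set

$$\theta_i=\begin{cases}0&\text{on the event }A=\{a_1>3m/2\},\\ m&\text{otherwise.}\end{cases}$$

Use the optimized weights $q_i=1/\kappa_i$, and fix any $t\ge2$.

*The claimed bound stays small.* The normal tail bound gives $P(A)\le e^{-9m^2/8}\le1/K$. We have $Q_t=t/K$ on $A$ and $Q_t=t-1+1/K$ off $A$. Therefore

$$R_t=\mathcal E\frac1{Q_t}\le\frac1t+\frac1{t-1}\le\frac32. \tag{5}$$

*The true error is large.* On $A$ all weights are equal, all terms $d(a_i)w_i$ are nonnegative, and $d(a_1)=1$. Hence $\widehat D_t^\kappa(m)\ge w_1/t$ on $A$, and by (4),

$$\mathcal E\,\widehat D_t^\kappa(m)^2\ge\frac K{t^2}\int_{3m/2}^\infty\varphi(\alpha;2m)\,\mathrm d\alpha=\frac{K\,\Phi(m/2)}{t^2}.$$

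Since $0\le D(m)\le1$, the triangle inequality in $L^2$ yields

$$\Big(\mathcal E\big(\widehat D_t^\kappa(m)-D(m)\big)^2\Big)^{1/2}\ge\frac{\sqrt{K\,\Phi(m/2)}}{t}-1. \tag{6}$$

For $m=t=2$, the mean-squared error thus exceeds $5$, while $R_t\le3/2$. **Inequality (2) is therefore false.** Letting $m\to\infty$ shows that no factor depending only on $t$ can repair it.

The failure persists if $\kappa_i$ in (2) is read as the unconditional moment $\mathcal Ew_i^2$, with the same balance function. That moment is $K$ for $i=1$ and at most $2$ for $i\ge2$. The right side of (2) is then at most $K\big(P(A)/t^2+K^{-2}\big)+2<4$.

*The corrected bound is tight.* Here $Q_t$ is $\mathcal F_1$-measurable and at least $t/K$. We may therefore take $L_1=t/K$ and $L_2=\dots=L_t=Q_t$. The right side of (3) is then at most $K/t^2+R_t$. By (5) and (6), its ratio to the true mean-squared error tends to $1$ as $m\to\infty$.

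### Almost sure growth of the weights

The same densities and payment show that almost sure growth is not enough in the first convergence criterion. Take $\theta=\theta_1=0$ and $q_i=\kappa_i^{-1/2}$, so that $\kappa_iq_i^2=1$. Let $N=1/\Phi(a_1)$, so that $P(N\ge t)=1/t$. For $i\ge2$, set $\theta_i=-i$ if $i\le N$ and $\theta_i=0$ otherwise. Then $Q_t/t\to1$ almost surely.

Condition on a value of $a_1$ with $N\ge t$. Then $Q_t\le1+\sum_{i\ge2}e^{-i^2/2}<2$. The terms $q_iX_i$, $2\le i\le t$, are independent and centered, and by (4) their variances are $\Phi(i)-q_i^2/4\ge1/4$. The unconditional mean-squared error is consequently at least $(t-1)/(16t)$, which does not tend to zero.

## 6 Summary

The error bound of [9] does not hold under arbitrary adaptation. It becomes true when the final total weight is replaced by nondecreasing denominators known one step ahead. The corrected bound recovers the original one when the total weight is known in advance. It also yields mean-square consistency of the optimized estimator under the original hypotheses.

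## Appendix

**Proof of Proposition 1:** Put $S_0=0$ and $L_0=L_1$. Given $\mathcal F_{i-1}$, the quantities $S_{i-1}$, $q_i$ and $L_i$ are fixed. So (1) and $L_i\ge L_{i-1}$ give

$$\mathcal E\left(\frac{\|S_i\|^2}{L_i^2}\,\Big|\,\mathcal F_{i-1}\right)=\frac{\|S_{i-1}\|^2+q_i^2\,\mathcal E(\|X_i\|^2\mid\mathcal F_{i-1})}{L_i^2}\le\frac{\|S_{i-1}\|^2}{L_{i-1}^2}+\frac{B^2\kappa_iq_i^2}{L_i^2}.$$

Take expectations and induct on $i$. ■

**Proof of Proposition 2:** The normalization used here comes from the usual proof of the martingale strong law [10, Ch. 12]. The case split in (a) follows the pattern of Lenglart's inequality [6]. Neither result is needed.

We may assume $B>0$. Put $Q_0=0$. Since $\kappa_iq_i^2=q_i=Q_i-Q_{i-1}$, we have

$$\frac{\kappa_iq_i^2}{(Q_i+r)^2}\le\frac1{Q_{i-1}+r}-\frac1{Q_i+r}\qquad\text{whenever }Q_{i-1}+r>0. \tag{7}$$

(a) Let $r>0$ and $L_i=Q_i+r$. By (3) and (7),

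$$\mathcal E\frac{\|S_t\|^2}{(Q_t+r)^2}\le\frac{B^2}r.$$

If $\|S_t\|/Q_t>\varepsilon$, then either $Q_t<r$ or $\|S_t\|/(Q_t+r)>\varepsilon/2$. Markov's inequality, applied to each event, gives

$$P\big(\|S_t\|/Q_t>\varepsilon\big)\le\frac{rR_t}{B^2}+\frac{4B^2}{r\varepsilon^2}.$$

Since $0<R_t\le B^2/q_1$, we may choose $r=2B^2/(\varepsilon\sqrt{R_t})$, which proves (a).

(b) Fix $1\le s<t$. The proof of Proposition 1 applies unchanged to $S_t-S_s$, with the induction started at $s$. Taking $L_i=Q_i$ and using (7) with $r=0$, we get

$$\mathcal E\frac{\|S_t-S_s\|^2}{Q_t^2}\le B^2\,\mathcal E\frac1{Q_s},\qquad\text{so}\qquad \mathcal E\frac{\|S_t\|^2}{Q_t^2}\le2\,\mathcal E\frac{\|S_s\|^2}{Q_t^2}+2B^2\,\mathcal E\frac1{Q_s}.$$

By (3) with $L_i\equiv1$, we have $\mathcal E\|S_s\|^2\le B^2s$. Also, $Q_t$ is at least the positive constant $q_1$ and tends to infinity almost surely. By dominated convergence, the first term on the right tends to zero as $t\to\infty$. The second then tends to zero as $s\to\infty$, for the same reason. ■
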